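# Copositive perfect bases for rational quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in all sufficiently large dimensions, which quadratic forms have a lattice basis in which their matrix is copositive perfect. Up to scaling, these are exactly the rational forms with at least two positive eigenvalues. In particular, every rational lattice of large dimension has such a basis. For indefinite forms with at least three positive eigenvalues, no assumption on the dimension is needed.

## 1. Introduction

Perfect positive definite quadratic forms are rare. By a theorem of Voronoi [11], each dimension has only finitely many, up to scaling and *arithmetic equivalence* $Q\mapsto U^{\mathsf T}QU$ with $U\in \mathsf{GL}_n(\mathbb Z)$. Dutour Sikirić, Schürmann and Vallentin [4] carried the notion over to the cone of copositive matrices. Their simplex algorithm for rational cp-factorization pivots between $\mathcal{COP}$-perfect matrices, which are, up to scaling, the vertices of
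$$\mathcal R=\{B\in\mathcal S^n : v^{\mathsf T}Bv\ge 1\text{ for all }v\in\mathbb Z^n_{\ge0}\setminus\{0\}\}.$$
Every vertex is the last one visited for a suitable input. Unlike its classical counterpart, $\mathcal R$ is not invariant under $\mathsf{GL}_n(\mathbb Z)$. We ask which arithmetic equivalence classes contain one of its vertices.

The closest earlier work is that of Dannenberg and Schürmann [3]. It contains results of two kinds:

1. *Results about all classical perfect matrices.* Each of them is arithmetically equivalent to a $\mathcal{COP}$-perfect matrix [3, Theorem 6.1], and for $n=2$ no other classes occur [3, Theorem 4.1]. Oertel and Schürmann [7, Theorem 2.11] extended the first statement to copositivity over general cones.
2. *Examples beyond the classical theory.* For $n\ge3$ there are singular and indefinite $\mathcal{COP}$-perfect matrices, and the number of minimal vectors is unbounded [3, Section 5].

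In this paper we answer the question completely in large dimensions (Theorem 4.6):

> *There is a constant $n_0$ such that a symmetric matrix of order $n\ge n_0$ is arithmetically equivalent to a $\mathcal{COP}$-perfect matrix if and only if it is a positive multiple of a rational matrix and has at least two positive eigenvalues.*

Thus copositive perfectness puts no restriction at all on a rational lattice of large dimension. For example, $U^{\mathsf T}U$ is $\mathcal{COP}$-perfect for some $U\in\mathsf{GL}_n(\mathbb Z)$, although $\mathbb Z^n$ has only $n$ pairs of shortest vectors.

In Section 2 we reduce the problem to finding a real cone defined by $n-1$ inequalities. In Section 3 we use ergodic theory to treat most indefinite signatures in every dimension. Section 4, which is independent of Section 3, contains the main construction. In Section 5 we settle the nonsingular $3\times3$ case, which shows that some assumption on $n$ is necessary.

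## 2. Copositive perfect matrices and wedges

### 2.1. Necessary conditions

We identify a symmetric matrix $Q$ with the quadratic form $Q[x]=x^{\mathsf T}Qx$, and we write $x\cdot y=x^{\mathsf T}Qy$. Orthogonality always refers to this product. A *primitive system* in a lattice is part of a basis. We call a set of vectors *perfect* if no nonzero quadratic form vanishes on it. A perfect set spans the space and has a finite perfect subset.

A matrix $P$ is *strictly copositive* if $P[x]>0$ on $\mathbb R^n_{\ge0}\setminus\{0\}$. Its *copositive minimum* is then the least value of $P$ on $\mathbb Z^n_{\ge0}\setminus\{0\}$, and the vectors attaining it are its *minimal vectors*. The matrix is *$\mathcal{COP}$-perfect* if they form a perfect set.

**Lemma 2.1.** *A $\mathcal{COP}$-perfect matrix $P$ of order $n\ge2$ is a positive multiple of a rational matrix and has at least two positive eigenvalues.*

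*Proof.* Divided by its copositive minimum, $P$ is the unique solution of a rational linear system.

If $P$ has at most one positive eigenvalue, then no principal $2\times2$ submatrix is positive definite. So $P_{ij}^2\ge P_{ii}P_{jj}$, and strict copositivity forces $P_{ij}>0$. As in [3, Lemma 3.2], all minimal vectors are then unit vectors, and these do not form a perfect set. ∎

### 2.2. Perfect wedges

**Definition 2.2.** Let $Q\in\mathcal S^n$ and $m>0$. A *perfect wedge* for $(Q,m)$ is a cone
$$K=\{x\in\mathbb R^n:\ell_1(x)\ge0,\dots,\ell_{n-1}(x)\ge0\},$$
given by $n-1$ real linear forms, such that:

- **(W1)** $Q[x]>0$ for all $x\in K\setminus\{0\}$;
- **(W2)** $Q[v]\ge m$ for all $v\in K\cap\mathbb Z^n\setminus\{0\}$;
- **(W3)** the set $\{v\in K\cap\mathbb Z^n: Q[v]=m,\ -v\notin K\}$ is perfect.

**Lemma 2.3.** *Suppose that (W1) holds.*

*(a) There is $\kappa>0$ such that $Q'[x]\ge\kappa\|x\|^2$ on $\{\ell'_1\ge0,\dots,\ell'_{n-1}\ge0\}$ whenever $Q'$ and the $\ell_i'$ are close enough to $Q$ and the $\ell_i$.*

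*(b) If (W2) holds as well, then both conditions persist under small perturbations of the $\ell_i$.*

*Proof.* Part (a) follows from the compactness of the unit sphere. By (a), an integral vector violating (W2) for a perturbed cone lies in a fixed finite set. Each nonzero $v$ in this set with $Q[v]<m$ has $\ell_i(v)<0$ for some $i$, and this inequality persists. ∎

The next proposition is the reason for using only $n-1$ inequalities. The first half of its proof is a variant of the lifting in [3, Lemma 5.1]. The second half uses the triangular perturbation of Sloane, Vaishampayan and Costa [10].

**Proposition 2.4.** *Suppose that $(Q,m)$ has a perfect wedge, and let $S$ be a finite perfect subset of the set in (W3). For every $z\ge0$, the matrix $Q\oplus 0_z$ is arithmetically equivalent to a $\mathcal{COP}$-perfect matrix with copositive minimum $m$ and at least $|S|$ minimal vectors.*

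*Proof.* Replace $\ell_i$ by $\ell_i+\varepsilon\sum_j\ell_j$. For small $\varepsilon>0$, conditions (W1) and (W2) persist, and now every $\ell_i$ is positive on $S$.

To pass from $Q$ to $Q\oplus0_1$, replace $\ell_1$ by the two forms $\ell_1\pm\varepsilon' x_{n+1}$ with $\varepsilon'>0$ small. The new cone projects into the old one, and only $0$ projects to $0$. So (W1) and (W2) hold. All forms are positive on $S\times\{-1,0,1\}$, which is perfect. By induction it remains to treat $z=0$.

Choose an integral $(n-1)\times n$ matrix $M$ whose rows, after positive scaling, are close to the $\ell_i$. Choose $V\in\mathsf{GL}_n(\mathbb Z)$ such that $MV$ is lower triangular. For every integer $N$, the last $n-1$ columns of $NMV+(0\,|\,I_{n-1})$ form a triangular matrix with unit diagonal. Hence the rows $\lambda_1,\dots,\lambda_{n-1}$ of $NM+(0\,|\,I_{n-1})V^{-1}$ extend to a basis $\lambda_1,\dots,\lambda_n$ of the integral linear forms.

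For large $N$, the first $n-1$ of these forms are positive on $S$, and they satisfy (W1) and (W2) by Lemma 2.3. After adding a multiple of $\lambda_1$ to $\lambda_n$, this form is positive on $S$ too. In the coordinates $\lambda_1,\dots,\lambda_n$, the matrix of $Q$ is strictly copositive with copositive minimum $m$, and $S$ consists of minimal vectors. ∎

## 3. Indefinite matrices

For an indefinite form we can take $m$ to be its least positive value on $\mathbb Z^n$. Then (W2) follows from (W1).

We use two known results. First, if $Q$ is a nonsingular integral form in at least three variables, then the integral points of $G=\mathsf{SO}(Q,\mathbb R)^\circ$ form a lattice $\Gamma$ in $G$ [2]. Second, if $G$ is a connected noncompact simple Lie group with finite center and $\Gamma$ is a lattice in it, then every closed noncompact subgroup acts ergodically on $G/\Gamma$ [6].

**Theorem 3.1.** *Let $Q$ be an integral symmetric matrix with $p$ positive and $q$ negative eigenvalues. Assume that $p\ge3$ and $q\ge1$, or that $(p,q)=(2,1)$. Let $m$ be the least positive value of $Q$ on $\mathbb Z^n$. Then $Q$ is arithmetically equivalent to $\mathcal{COP}$-perfect matrices with copositive minimum $m$ and arbitrarily many minimal vectors.*

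*Proof.* The matrix $Q$ is arithmetically equivalent to the direct sum of a nonsingular matrix and a zero matrix. So by Proposition 2.4 we may assume that it is nonsingular. In suitable real coordinates,
$$Q=x_1x_2+x_3^2+x_4^2+\sum_{i\ge5}\pm x_i^2 .$$
Define $K$ by the $n-1$ inequalities
$$x_1\ge0,\qquad x_2\ge0,\qquad x_4\ge2\sum_{i\ge5}x_i,\qquad x_i\ge0\quad(i\ge5).$$
For $n=3$ everything involving $x_4$ is omitted. The cone $K$ is invariant under $D=\operatorname{diag}(2,\frac12,1,\dots,1)\in G$.

For the signatures in question $G$ is simple, so $D$ acts ergodically on $G/\Gamma$. Hence there is $g\in G$ such that the sequence $D^{-s}g\Gamma$, $s\in\mathbb N$, visits every nonempty open set infinitely often. Fix $v_0\in\mathbb Z^n$ with $Q[v_0]=m$, and put $S=g\Gamma v_0\cap\operatorname{int}K$.

Let $x\in\operatorname{int}K$ with $Q[x]=m$. The quadric $\{Q=m\}$ is connected, so $G$ acts transitively on it. Therefore there are $s_j\to\infty$ and $x^{(j)}\to x$ with $D^{s_j}x^{(j)}\in S$. In particular, $S$ is infinite.

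Suppose that a nonzero quadratic form $X$ vanishes on $S$. Write $X[D^sx]=\sum_{i=-2}^22^{is}X_i[x]$, and let $i$ be maximal with $X_i\neq0$. Dividing $X[D^{s_j}x^{(j)}]=0$ by $2^{is_j}$ and taking the limit gives $X_i[x]=0$. So $X_i$ vanishes on a nonempty open part of the quadric, and hence on an open cone. This is a contradiction, and so $S$ is perfect.

Take a finite perfect $S'\subseteq S$ of any desired large size. Replace the first two inequalities by $x_1\ge\varepsilon x_2$ and $x_2\ge\varepsilon x_1$, with $\varepsilon>0$ small. The resulting cone $K'$ satisfies (W1) and contains $S'$ in its interior. Since $g^{-1}S'\subseteq\mathbb Z^n$, the cone $g^{-1}K'$ is a perfect wedge, and Proposition 2.4 applies. ∎

## 4. Large dimensions

For a general form, $m$ has to be large, and the wedge has to avoid all the many vectors with smaller value. We achieve this by projecting the part of the wedge where $Q\le m$ into a simplex without interior lattice points. Every relevant lattice point then lies above a facet of the simplex. Above each of these facets, an irrational hyperplane restricts the lattice points to the span of one rectangular box whose vertices all have value $m$.

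The idea that irrational coefficients can save inequalities comes from the study of relaxation complexity; see [5] and [1].

### 4.1. Boxes on a quadric

**Lemma 4.1.** *Let $L$ be a lattice of rank at least $2e+3$ with a definite integral bilinear form. There is a primitive system $b_0,\dots,b_e$ in $L$ such that $Q$ is constant on the vectors $b_0+\sum_{i\ge1}\omega_ib_i$ with $\omega_i\in\{0,1\}$.*

*Proof.* We construct $L=L_0\supset L_1\supset\dots\supset L_e$, losing at most two in rank at each step. For $i\le e$ the lattice $L_{i-1}$ has rank at least $5$, so it is isotropic over every $\mathbb Q_p$ [9, Chapter IV, Theorem 6].

Let $\Delta=|\det L_{i-1}|$. The Chinese remainder theorem gives a vector that is divisible by no prime factor of $2\Delta$ and whose value is divisible by $2\Delta$. Dividing it by its content, we get a primitive $b_i\in L_{i-1}$ with $2\Delta\mid Q[b_i]$.

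Choose a homomorphism $\psi_i:L_{i-1}\to\mathbb Z$ with $\psi_i(b_i)=1$. Since $\Delta\psi_i$ is the product with a vector of $L_{i-1}$, there is $x_i\in L_{i-1}$ with
$$x_i\cdot z=-\tfrac12Q[b_i]\,\psi_i(z)\qquad\text{for all }z\in L_{i-1}.$$
Put $L_i=\ker\psi_i\cap b_i^\perp$. It is orthogonal to $b_i$ and $x_i$, and $\mathbb Zb_i\oplus L_i$ is a direct summand of $L_{i-1}$.

The $b_i$ are pairwise orthogonal, and $x=\sum_i x_i$ satisfies $2x\cdot b_i=-Q[b_i]$ for all $i$. Take a primitive $z\in L_e$ and a homomorphism $\psi:L\to\mathbb Z$ with $\psi(z)=1$ and $\psi(b_i)=0$ for $i\ge1$. Then $b_0=x+(1-\psi(x))z$ satisfies $\psi(b_0)=1$ and $2b_0\cdot b_i=-Q[b_i]$. These equations give both assertions. ∎

### 4.2. Generic frames

**Lemma 4.2.** *Let $n$ be sufficiently large and $d=\lfloor n/13\rfloor$. Let $(W,Q)$ be a nondegenerate rational quadratic space of dimension at most $n$, and let $y_1,\dots,y_d\in W$ be pairwise orthogonal with $Q[y_i]\ne0$. There are rational isometries $g_1,\dots,g_{702}$ of $W$, arbitrarily close to the identity, such that every symmetric bilinear form $X$ with*
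$$X(g_\sigma y_i,g_\sigma y_j)=0\qquad\text{for all }\sigma\text{ and all }i\ne j$$
*is a multiple of $Q$. In particular, the vectors $g_\sigma y_i$ span $W$.*

*Proof.* The form $Q$ solves this linear system for all isometries $g_\sigma$. So the assertion that there are no other solutions is the nonvanishing of one of its minors.

We first work over $\mathbb C$. Divide an orthonormal basis into $27$ blocks of size at most $d/2$. For each of the $351$ pairs of blocks, take $d$ basis vectors containing both blocks. In their span consider two orthonormal frames: these $d$ vectors, and a frame containing their normalized sum. A form that is diagonal in both frames is a multiple of $Q$ on this span, because a diagonal matrix with eigenvector $(1,\dots,1)$ is scalar. Any two basis vectors lie in a common span of this kind. So a form that is diagonal in all $702$ frames is a multiple of $Q$.

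Up to scaling of its vectors, each frame is the image of $(y_i)$ under an element of $\mathsf{SO}(W,\mathbb C)$. Hence a suitable minor is not identically zero on $\mathsf{SO}(W,\mathbb C)^{702}$. The Cayley transforms $(1-Z)^{-1}(1+Z)$ of skew-adjoint maps $Z$ are Zariski dense in $\mathsf{SO}(W,\mathbb C)$. Thus the minor is a nonzero rational function of $Z_1,\dots,Z_{702}$, and it is nonzero at rational points arbitrarily close to $0$.

For the last assertion, take for $X$ the square of a linear form vanishing on all $g_\sigma y_i$. ∎

### 4.3. A simplex without interior lattice points

Let $a=3\cdot702+1$ and $k=2a$. Split $\{1,\dots,k\}$ into two sets $A$ and $B$ of size $a$. For $t=(t_A,t_B)\in\mathbb R^k$ we write $|t|$ for the sum of the coordinates. Define
$$\Lambda=\{t\in\mathbb Z^k: |t_A|\equiv0 \bmod 3\},$$
$$T_\sigma=\{t\in\Lambda: t_\sigma=0,\ t_{\sigma'}\ge1\text{ for }\sigma'\ne\sigma,\ |t|\le k+1\},\qquad T=\bigcup_{\sigma=1}^k T_\sigma .$$

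**Lemma 4.3.**

*(a) Every $t\in\Lambda$ with $t\ge0$ and $|t|\le k+1$ has a zero coordinate.*

*(b) For $\sigma\in A$, the span of $T_\sigma$ contains $\mathbb R^B$. For $\sigma\in B$, the set $T_\sigma\cup\mathbb R^B$ spans $\mathbb R^k$.*

*(c) The only quadratic form that is constant on $T$ is zero.*

*Proof.* A positive vector of $\Lambda$ has $|t_A|\ge a+2$ and $|t_B|\ge a$. This gives (a).

Let $\mathbf 1$ be the all-ones vector, and let $u$ range over nonnegative integral vectors. For $\sigma\in A$, the set $T_\sigma$ contains all $(\mathbf 1-e_\sigma,\mathbf 1+u)$ with $|u|\le2$. For $\sigma\in B$, it contains all $(\mathbf 1+u,\mathbf 1-e_\sigma)$ with $|u|=2$. This gives (b).

Let $Y$ be a quadratic form with constant value $y$ on $T$. The first family of points shows that $Y[(\mathbf 1-e_\sigma,t_B)]$ does not depend on $t_B$. Since the vectors $\mathbf 1-e_\sigma$ span $\mathbb R^A$, the form $Y$ depends only on $t_A$. The second family shows that $Y=y$ on the hyperplane $|t_A|=a+2$. Hence $Y=y|t_A|^2/(a+2)^2$. Evaluating at $t_A=\mathbf 1-e_\sigma$ gives $y=0$. ∎

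### 4.4. Nonsingular matrices

**Proposition 4.4.** *There is $n_1$ such that every nonsingular integral symmetric matrix $Q$ of order $n\ge n_1$ with at least two positive eigenvalues has a perfect wedge, for some $m>0$.*

*Proof.* Let $d=\lfloor n/13\rfloor$ and let $I$ be the disjoint union of $\{1,\dots,d\}$ and $T$. Since $k$ and $T$ are fixed, all dimension requirements below hold for $n\ge n_1$, with $n_1$ independent of $Q$. We consider vectors $\omega=(\omega_0,(\omega_i)_{i\in I})$ and put
$$\Omega=\{1\}\times\{0,1\}^I,\qquad \theta(\omega)=\sum_{\tau\in T}\omega_\tau\tau\in\mathbb R^k .$$

**Step 1: Three boxes.** Diagonalizing $Q$ over $\mathbb Q$, we find a definite rational subspace $F$ with $\dim F\ge(n-2)/2$ such that $F^\perp$ contains a positive definite plane.

Apply Lemma 4.1 to $F\cap\mathbb Z^n$ with $e=3(|I|+1)$. Label the resulting vectors $b_0$, $b_h$ and $b_{h,i}$, where $h\in\{1,2,3\}$ and $i\in I$. Define linear maps
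$$\alpha_h(\omega)=\omega_0(b_0+b_h)+\sum_{i\in I}\omega_ib_{h,i}.$$
The form $Q$ has one and the same value $m_0$ on the three sets $\alpha_h(\Omega)$. The columns of $\alpha_1,\alpha_2,\alpha_3$ together form a primitive system in $\mathbb Z^n$. Let $E_h$ be the image of $\alpha_h$, and let $E=E_1\oplus E_2\oplus E_3$.

**Step 2: The projection.** By primitivity there is a homomorphism $t:\mathbb Z^n\to\Lambda$ whose linear extension satisfies $t\circ\alpha_h=\theta$ for all $h$.

Choose linearly independent integral vectors $f_1,\dots,f_k\in F\cap E^\perp$. Adding $3M(f_\sigma\cdot x)$ to $t_\sigma(x)$, with $M\in\mathbb N$, preserves these properties of $t$. Write the modified form as $t_\sigma(x)=f'_\sigma\cdot x$. As $M\to\infty$, the space $E'=E+\operatorname{span}(f_1',\dots,f_k')$ tends to the subspace $E\oplus\operatorname{span}(f_1,\dots,f_k)$ of $F$. So for large $M$ the space $E'$ is definite of dimension $\dim E+k$, and $W=E'^\perp$ contains a positive definite plane.

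Put
$$V=\ker t,\qquad W_h=V\cap E_h^\perp .$$
These rational spaces are nondegenerate and contain $W$.

Since $E\cap V^\perp=0$, there are coordinates on $V$ in which $W_1,W_2,W_3$ are defined by the vanishing of three disjoint sets of coordinates. Any two coordinates avoid one of the three sets. Consequently,
$$W_1+W_2+W_3=V,\quad\text{and a quadratic form on $V$ vanishing on all three $W_h$ is zero.}\tag{1}$$

**Step 3: A model cone.** Choose a rational orthogonal basis of $V$ and label it
$$c,\quad w,\quad y_i\ (i\in I),\quad z_\sigma\ (1\le\sigma\le k),\quad u_j\ (j\in J).$$
We require $c,w,y_i\in W$ and $Q[c],Q[w]>0$. The index set $J$ has $n-2-|I|-2k\ge|I|$ elements, and we arrange that $J\supseteq I$. Denote the corresponding coordinates by $\xi,\gamma,\eta_i,\zeta_\sigma,\vartheta_j$, and put $\eta_j=0$ for $j\in J\setminus I$.

On $\hat V=V\oplus\mathbb R^k$ consider the form $\hat Q[(x,t)]=Q[x]$ and the cone $\hat K$ given by
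$$t_\sigma\ge|\zeta_\sigma|\qquad(1\le\sigma\le k),\tag{2a}$$
$$2\xi+\vartheta_j\ge|\eta_j|\qquad(j\in J),\tag{2b}$$
$$\Big(k+\frac54\Big)\xi\ge|t|+\frac1{8n}\sum_{j\in J}\vartheta_j.\tag{2c}$$
These amount to $2k+|I|+|J|+1=n-1$ linear inequalities. They imply $\xi\ge0$ and $|t|\le(k+\frac32)\xi$. They also bound every coordinate other than $\gamma$ in absolute value by $C\xi$, with $C$ depending only on $n$.

Fix $\delta\in(0,1)$ with $(k+\frac32)\sqrt{(1+\delta)/(1-\delta)}<k+2$. Choosing the basis vectors $y_i,z_\sigma,u_j$ short enough, we get
$$\big|\hat Q-Q[c]\xi^2-Q[w]\gamma^2\big|\le\delta\,Q[c]\xi^2\qquad\text{on }\hat K.$$
In particular, $\hat Q$ is positive on $\hat K\setminus\{0\}$.

Define the injective linear map
$$\varphi(\omega)=\omega_0c+\sum_{i\in I}(2\omega_i-\omega_0)y_i\in W.$$
On $\varphi(\Omega)$ the form $Q$ has the constant value $\mu=Q[c]+\sum_iQ[y_i]$. Since $\varphi(\Omega)\times\{0\}\subseteq\hat K$, we have $0<\mu\le(1+\delta)Q[c]$. By the choice of $\delta$,
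$$\xi<2\quad\text{and}\quad|t|<k+2\qquad\text{on }\hat K\cap\{\hat Q\le\mu\}.\tag{3}$$

**Step 4: A perfect set in the model.** Assign to each $\sigma\in\{1,\dots,k\}$ a value $h(\sigma)\in\{1,2,3\}$, so that each value occurs at least $702$ times on $A$ and at least $702$ times on $B$. This gives six groups of indices. Choose rational isometries $g_\sigma$ of $W_{h(\sigma)}$ close to the identity by applying Lemma 4.2 to $y_1,\dots,y_d$ in each group. For surplus indices put $g_\sigma=1$.

Let $\Omega_\sigma$ consist of those $\omega\in\Omega$ for which exactly one coordinate $\omega_\tau$ with $\tau\in T$ equals $1$, and this $\tau$ lies in $T_\sigma$. We claim that
$$\hat S=\{(g_\sigma\varphi(\omega),\theta(\omega)):1\le\sigma\le k,\ \omega\in\Omega_\sigma\}$$
is perfect in $\hat V$.

For every $\sigma$ and $\tau\in T_\sigma$, the set $\hat S$ contains the $2^d$ points
$$\big(c_{\sigma,\tau}\pm g_\sigma y_1\pm\dots\pm g_\sigma y_d,\ \tau\big)$$
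for some $c_{\sigma,\tau}\in V$. Suppose that $X$ vanishes on $\hat S$. Varying two signs gives $X(g_\sigma y_i,g_\sigma y_j)=0$ for $1\le i<j\le d$. So $X$ is a multiple of $Q$ on each $W_h$. The three factors agree on $W$, and by (1) we get $X=\lambda Q$ on $V$.

We can therefore write
$$(X-\lambda\hat Q)[(x,t)]=\beta(x,t)+Y[t]$$
with $\beta$ bilinear and $Y$ quadratic. This form has the constant value $-\lambda\mu$ on $\hat S$. Varying one sign gives $\beta(g_\sigma y_i,\tau)=0$ for all $\tau\in T_\sigma$ and $i\le d$.

By Lemma 4.2 and (1), the vectors $g_\sigma y_i$ with $\sigma\in A$ span $V$. So Lemma 4.3(b) shows that $\beta$ vanishes on $V\times\mathbb R^B$. The same argument with $\sigma\in B$ then gives $\beta=0$. Now $Y=-\lambda\mu$ on $T$, and Lemma 4.3(c) yields $Y=0$ and $\lambda=0$. This proves the claim.

**Step 5: Lifting to the lattice.** For $N\in\mathbb N$ put
$$\Phi_\sigma=\alpha_{h(\sigma)}+Ng_\sigma\varphi,\qquad m=m_0+N^2\mu .$$
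The images of the two summands are orthogonal, and the second lies in $\ker t$. Hence
$$Q=m\ \text{ on }\Phi_\sigma(\Omega),\qquad t\circ\Phi_\sigma=\theta .$$

If $N$ is sufficiently divisible, then for real $\omega$
$$\Phi_\sigma(\omega)\in\mathbb Z^n\iff\omega\text{ is integral}.\tag{4}$$
To see this, take a rational left inverse $\psi$ of $\alpha_{h(\sigma)}$ that vanishes on $E_{h(\sigma)}^\perp$. Let $\Delta$ be a common denominator of its entries, and let $N$ be such that $Ng_\sigma\varphi/\Delta$ is an integral matrix. Then $\Phi_\sigma$ is integral. Conversely, if $\Phi_\sigma(\omega)$ is integral, then so is $\Delta\omega=\Delta\psi\Phi_\sigma(\omega)$. It follows that $Ng_\sigma\varphi(\omega)$ and $\alpha_{h(\sigma)}(\omega)$ are integral. By primitivity, $\omega$ is integral.

Let $\pi$ be the orthogonal projection onto $V$, and consider the isomorphism
$$\rho:\mathbb R^n\to\hat V,\qquad\rho(x)=(\pi(x)/N,\ t(x)).$$
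As $N\to\infty$ we have $N^{-2}Q\circ\rho^{-1}\to\hat Q$ and $\rho\Phi_\sigma\to(g_\sigma\varphi,\theta)$. Perfectness of a finite family of vectors is an open condition. So by Step 4, the set $S=\bigcup_\sigma\Phi_\sigma(\Omega_\sigma)$ is perfect for large $N$.

**Step 6: The wedge.** Take a sequence of the choices made in Steps 4 and 5 along which $g_\sigma\to1$ and $N\to\infty$, with (4) valid and $S$ perfect at each stage. All limits below refer to this sequence. We have
$$\rho\Phi_\sigma\to\hat\Phi:=(\varphi,\theta)\qquad\text{for every }\sigma .$$
The map $\hat\Phi$ is injective and $\zeta_\sigma$ vanishes on its image. So there are linear forms $\nu_\sigma\to\zeta_\sigma$ on $\hat V$ with $\nu_\sigma\rho\Phi_\sigma=0$. We choose them outside countably many proper subspaces of the annihilator of $\operatorname{im}(\rho\Phi_\sigma)$, so that
$$x\in\mathbb Z^n,\ \ \nu_\sigma(\rho(x))=0\quad\Longrightarrow\quad x\in\operatorname{im}\Phi_\sigma.\tag{5}$$

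Let $K$ be the set of all $x$ such that $\rho(x)$ satisfies (2a)–(2c), with $\zeta_\sigma$ replaced by $\nu_\sigma$. We show that $K$ is eventually a perfect wedge for $(Q,m)$.

Condition (W1) follows from Lemma 2.3(a), applied to $\hat Q$ and $\hat K$.

For (W3), let $v=\Phi_\sigma(\omega)$ with $\omega\in\Omega_\sigma$. Then $t_\sigma(v)=\nu_\sigma(\rho(v))=0$. All the other inequalities hold strictly at the limit $\hat\Phi(\omega)$, where $\xi=1$, $|\eta_i|=1$, all $\zeta$- and $\vartheta$-coordinates vanish, and $t\in T_\sigma$. So eventually $v\in K$ and $-v\notin K$ for all $v\in S$.

Suppose that (W2) fails infinitely often. Along a subsequence there are nonzero $x\in K\cap\mathbb Z^n$ with $Q[x]<m$. By Lemma 2.3(a) the vectors $\rho(x)$ are bounded. So we may assume that they converge to some $\hat x\in\hat K$ with $\hat Q[\hat x]\le\mu$.

By (3), eventually $|t(x)|\le k+1$. Since $t(x)\in\Lambda$ is nonnegative, Lemma 4.3(a) gives an index $\sigma$ with $t_\sigma(x)=0$. We may assume that $\sigma$ is fixed. The modified inequality (2a) forces $\nu_\sigma(\rho(x))=0$. By (5) and (4), we have $x=\Phi_\sigma(\omega)$ with $\omega$ integral and nonzero.

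Since $\rho\Phi_\sigma$ tends to an injective map, the vectors $\omega$ are bounded, and we may assume that $\omega$ is fixed too. Then $\hat x=\hat\Phi(\omega)$, and (3) and (2b) give
$$0\le\omega_0<2,\qquad|2\omega_i-\omega_0|\le2\omega_0\quad(i\in I).$$
Thus $\omega\in\Omega$ and $Q[x]=m$, a contradiction. ∎

### 4.5. Matrices of small rank

**Proposition 4.5.** *For each $r\ge2$ there is $n(r)\ge r$ with the following property. If $Q$ is a nonsingular integral symmetric matrix of order $r$ with at least two positive eigenvalues, then $Q\oplus0_{n(r)-r}$ has a perfect wedge, for some $m>0$.*

*Proof.* Let $s=\binom{r+1}2$. For large $l$ we first construct disjoint sets $C_1,\dots,C_s$ of nonzero vectors in $\{0,1\}^l$ with two properties:

- their union $C$ is an antichain in the coordinatewise order;
- a polynomial of degree at most $2$ that vanishes on some $C_j$ vanishes on the whole cube.

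Polynomials of degree at most $2$ give a space of functions on the cube of dimension at most $l^2$. Each nonzero function in it is nonzero at $2^{l-2}$ or more points. All but $o(2^l)$ points have weight between $l/3$ and $2l/3$, and each point of such weight is comparable to at most $2\cdot2^{2l/3}$ points. So we can choose points of such weight greedily. Each new point of $C_j$ is taken incomparable to all earlier points, and such that it lowers the dimension of the space of functions vanishing on $C_j$. At most $sl^2$ points are needed.

Put $n(r)=|C|+1$. Fix $\delta>0$ such that $(1+\delta)\operatorname{conv}(C\cup\{0\})$ has no integral points besides $C\cup\{0\}$.

Choose real vectors $c,w$ with $Q[c]=Q[w]=1$, $c\cdot w=0$ and $\mathbb Rw\cap\mathbb Z^r=\{0\}$. Rational points are dense on a nonsingular quadric $\{Q=\text{const}>0\}$ that has one, and every nonempty open part of such a quadric is perfect. Starting from a rational vector near $c$ and clearing denominators, we find a perfect set $u_1,\dots,u_s\in\mathbb Z^r$ with a common value $m$ and with $u_j/\sqrt m$ as close to $c$ as we wish.

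For $\tau\in C_j$ put $v_\tau=(u_j,\tau)$. These vectors form a perfect set. Indeed, suppose that $X_0[x]+\beta(x,t)+X_1[t]$ vanishes on them. Then it vanishes on every $\{u_j\}\times\{0,1\}^l$. Hence $X_0=0$, the form $X_1$ is diagonal, and $\beta(u_j,e_i)=-X_1[e_i]$ for all $i,j$. No linear form $\ell$ equals $1$ on all $u_j$, since otherwise $Q=m\ell^2$. So $X_1=0$ and $\beta=0$.

Consider the surjective linear map
$$\Psi:\mathbb R\times\mathbb R^C\to\mathbb R^r\times\mathbb R^l,\qquad\Psi(\gamma,\lambda)=\gamma(w,0)+\sum_{\tau\in C}\lambda_\tau v_\tau,$$
and let $Q'=(Q\oplus0_l)\circ\Psi$. For $\varepsilon\ge0$ put
$$K_\varepsilon=\{(\gamma,\lambda):\lambda_\tau+\varepsilon|\lambda|\ge0\text{ for all }\tau\in C\},$$
where $|\lambda|$ is again the coordinate sum. If the $u_j/\sqrt m$ are close enough to $c$, then $Q'$ is positive on $K_0\setminus\{0\}$, and $Q'\ge m|\lambda|^2/(1+\delta)^2$ on $K_0$.

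Let $(x,t)$ be an integral point of $\Psi(K_0\cap\{Q'\le m\})$. Then $|\lambda|\le1+\delta$, so $t\in C\cup\{0\}$. If $t=\tau\in C$, the antichain property forces $\lambda=e_\tau$. If $t=0$, then $\lambda=0$. In both cases $\gamma w$ is integral, so $\gamma=0$. Thus the only integral points are $0$ and the $v_\tau$.

By Lemma 2.3(a) and compactness, for small $\varepsilon>0$ the form $Q'$ is positive on $K_\varepsilon\setminus\{0\}$, and $\Psi(K_\varepsilon\cap\{Q'\le m\})$ has no further integral points. Each $v_\tau$ is the image of an interior point of $K_\varepsilon$.

Complete $\Psi$ to an isomorphism $(\Psi,\Psi')$ onto $\mathbb R^{r+l}\times\mathbb R^z=\mathbb R^{n(r)}$. The image $K$ of $K_\varepsilon$ is defined by $n(r)-1$ inequalities and satisfies (W1) and (W2) for $Q\oplus0_{l+z}$. After multiplying $\Psi'$ by a large number, the interior of $K$ contains an integral translate of $\{0,1,2\}^z$ above each $v_\tau$. A quadratic form vanishing on all these points vanishes on every $\{v_\tau\}\times\mathbb R^z$. It is zero because the $v_\tau$ form a perfect set. So (W3) holds. ∎

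### 4.6. The classification

**Theorem 4.6.** *There is $n_0$ such that for $n\ge n_0$ and $Q\in\mathcal S^n$ the following are equivalent:*

*(i) $Q$ is arithmetically equivalent to a $\mathcal{COP}$-perfect matrix.*

*(ii) $Q$ is a positive multiple of a rational matrix and has at least two positive eigenvalues.*

*Proof.* Lemma 2.1 shows that (i) implies (ii). For the converse, let $n_0$ be the maximum of $n_1$ and the numbers $n(r)$ with $2\le r<n_1$. After scaling and an arithmetic equivalence, $Q=Q_0\oplus0_{n-r}$ with $Q_0$ integral and nonsingular of order $r$. Apply Proposition 4.4 if $r\ge n_1$, and Proposition 4.5 otherwise. Proposition 2.4 then gives (i). ∎

## 5. The 3-dimensional case

In dimension three the answer for definite matrices is very different. We use Howe's theorem (see [8]): a three-dimensional lattice polytope whose only lattice points are its vertices lies between two consecutive lattice planes. Let $Q_{\mathsf A_3}$ be the tridiagonal Gram matrix of the root lattice $\mathsf A_3$. It is $\mathcal{COP}$-perfect by [4, Lemma 2.5].

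**Theorem 5.1.** *A nonsingular rational symmetric $3\times3$ matrix is arithmetically equivalent to a $\mathcal{COP}$-perfect matrix if and only if it has signature $(2,1)$ or is arithmetically equivalent to a positive multiple of $Q_{\mathsf A_3}$.*

*Proof.* By Lemma 2.1 and Theorem 3.1, it remains to consider a positive definite $\mathcal{COP}$-perfect matrix $Q$. Let $m$ be its copositive minimum and $S$ its set of minimal vectors, so that $|S|\ge6$.

By strict convexity of $Q$, the only lattice points of $\operatorname{conv}(S\cup\{0\})$ are its vertices $S\cup\{0\}$. Howe's theorem gives an integral linear form $\ell$ with $\ell(S)\subseteq\{0,1\}$. Put $S_i=S\cap\ell^{-1}(i)$ and $L=\mathbb Z^3\cap\ker\ell$. A lattice polygon whose only lattice points are its vertices is a unimodular triangle or a parallelogram spanned by a basis. So $|S_0|\le3$ and $|S_1|\le4$, and there are two cases.

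Suppose that $|S_1|=4$. Then $S_1$ is a parallelogram inscribed in a circle, hence a rectangle $\{x,x+a,x+b,x+a+b\}$, where $a,b$ is an orthogonal basis of $L$. The set $S_0$ contains a basis $\alpha a+\beta b$, $\alpha'a+\beta'b$ of $L$, and
$$(\alpha^2-\alpha'^2)\,Q[a]=(\beta'^2-\beta^2)\,Q[b].$$
If both sides vanish, then $\alpha\beta'-\alpha'\beta$ is even, which is impossible. So we may assume that $|\alpha|>|\alpha'|$ and $|\beta'|>|\beta|$. Then
$$1\ge|\alpha\beta'|-|\alpha'\beta|\ge1+|\alpha'|+|\beta|.$$
Hence $\alpha'=\beta=0$ and $Q[a]=Q[b]=m$. The basis $a,x,b$ has Gram matrix $\frac m2Q_{\mathsf A_3}$.

Otherwise $|S_0|=|S_1|=3$. Then $S_0=\{u,v,u+v\}$ for a basis $u,v$ of $L$. So $L$ is hexagonal, and its two smallest positive values are $m$ and $3m$. The triangle $S_1$ has area $\sqrt3m/4$, so its circumradius is the product of its side lengths divided by $\sqrt3m$. This radius is less than $\sqrt m$, because the plane of $S_1$ misses the origin. Thus all three sides have length $\sqrt m$. The basis $S_1$ has values $m$ and mutual products $m/2$, so it generates a scaled copy of $\mathsf A_3$. ∎

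In particular, the constant in Theorem 4.6 satisfies $n_0\ge4$. The value that our proof provides is very large, and we have made no attempt to reduce it. We do not know the smallest dimension in which every rational lattice has a $\mathcal{COP}$-perfect Gram matrix.
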